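# Randomized Global Attitude Tracking with Zero Actuator Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** Saturated attitude tracking controllers normally assume that the reference leaves some torque unused for feedback. This paper shows that no such margin is necessary. We consider a fully actuated, disturbance-free rigid body with arbitrary known inertia and exact measurements. Its torque lies in a compact convex set with zero in the interior, and its angular momentum is limited in magnitude. We construct a randomized controller that sees the reference state and torque only up to the present time. It merges exactly with every reference that obeys the same two limits and does not depend on the controller's random choices. The reference torque need only be measurable, and may saturate at all times. The merging time has an exponential tail, uniformly over references and admissible initial states. If the reference torque is persistently nonzero in an integral sense, the body need never use more torque than the reference uses at the same instant. Randomization is essential. Under fixed common limits, every deterministic causal controller is held arbitrarily near a $180^\circ$ error by some reference, and with a relative margin $\varepsilon$ the best deterministic worst-case merging time is of order $1/\varepsilon$. The constants are very conservative, and neither Lyapunov stability nor robustness is claimed.

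## I. Introduction

A rigid body with enough torque can track an attitude trajectory from almost every initial state by continuous feedback [1], and from every initial state by hybrid feedback [2]. Designs that respect an actuator limit keep part of the authority in reserve for feedback. Examples are the restricted tracking of integrator chains in [3] and the saturated spacecraft controller in [4]. The recent global design in [5, Assumption 1] likewise requires the torque limit to exceed strictly a bound on the feedforward demand. Such hypotheses exclude references that use the actuators fully, such as a sequence of minimum-time slews.

Mitikiri [6] approaches control effort from another direction. He studies motions with a constant quaternion difference, along which the body turns exactly as fast as the reference, and bases a low-effort controller on them. He compares efforts by simulation, and closes by asking which tuning best balances convergence rate against control cost. This suggests a question about all controllers. Keeping the error constant need cost no more than following the reference. Does removing the error have to cost more?

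The closest work on equal capabilities concerns pursuit games. In the lion and man game, an equally fast evader who watches the pursuer avoids exact capture (see [7]). Randomized pursuers that guess and retry are effective on graphs [8] and in polygons [9], and we borrow that scheme. Those games concern the positions of players without inertia. Here both attitude and angular velocity must be matched, using corrections that are one-sided and available at unpredictable times.

In this paper we show that, for a known disturbance-free body and a reference independent of the controller's random choices, removing the error requires no additional authority (Theorem 1). The key step is an approach maneuver made of randomly timed pulses on a geometric sequence of time scales. Its probability of success has a positive lower bound that does not depend on the regularity of the reference torque. The same maneuver works for other fully actuated systems under a controllability hypothesis (Theorem 2). Finally, we determine up to constant factors the trade-off between margin and merging time for deterministic attitude controllers (Theorem 3). To our knowledge these results are new. The proofs do not use the results of [6].

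## II. Notation and Terminology

Unit quaternions carry a check accent, and $\check q$ has scalar part $q_0$ and vector part $q_{\rm v}$. The quaternions $\pm\check q$ represent the same rotation matrix $R$. We write $|\cdot|$ for the Euclidean norm and for Lebesgue measure. With inertia $J=J^{\rm T}>0$, body-frame momentum $m=J\omega$ and torque $n$, the body obeys

$$\dot{\check q}=\tfrac12\check q\otimes\omega,\qquad \dot m=m\times J^{-1}m+n. \tag{1}$$

A *reference* is another solution of (1), with attitude $\check p$, momentum $m_r=J\omega_r$ and measurable torque $n_r$.

Let $U$ be a compact convex subset of the unit ball that contains the ball of radius $\kappa>0$ about zero. Fix positive constants $M,\bar b,L,\mu$. A *budget* is a measurable function $b:[0,\infty)\to[0,\bar b]$ such that

$$\int_t^{t+L}b\ge\mu\qquad\text{for all }t\ge0. \tag{2}$$

Some condition of this kind is needed, since $|m|$ changes by at most $\int b$. A motion is *admissible* if

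$$n(t)\in b(t)U\ \text{ almost everywhere},\qquad |m(t)|\le M. \tag{3}$$

A constant budget describes ordinary saturation.

A controller is *causal* if its torque on $[0,t]$ is determined by the body's initial state and by the reference and budget on $[0,t]$. It knows $J$, $U$ and the constants above. As in ordinary feedforward control, it may use the current value of $n_r$. A *randomized* controller also has a random seed, and the reference and budget are fixed independently of that seed. The *merging time* $T_*$ is the first time after which $\check q=\pm\check p$ and $m=m_r$ hold forever. Our problem is to make $T_*$ finite when the body and the reference are both subject to (3).

Replacing $L$ by a multiple, we may assume that $\mu\ge4M/\kappa$ and $LM\ge2\pi\|J\|$. In all proofs we then choose units of time and torque so that $L=\bar b=1$. Thus

$$\int_t^{t+1}\kappa b\ge4M,\qquad 2\pi\|J\|\le M\le\kappa/4\le1/4. \tag{4}$$

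## III. Attitude Error Dynamics without Margin

### A. Nominal Dynamics

For any constant unit quaternion $\check g$, the motion

$$\check q=\check g\otimes\check p,\qquad m=m_r,\qquad n=n_r \tag{5}$$

solves (1). It has a constant error angle and uses exactly the reference torque. These motions are a torque-level counterpart of the constant difference motions in [6].

To leave (5) we need a correction $\Delta=n-n_r$. When $n_r$ is on the boundary of $bU$, all admissible corrections lie in a half-space. This half-space may move with time in a merely measurable way.

### B. Perturbation Dynamics

Let $\check e=\check p^{-1}\otimes\check q$, and define $x=2Je_{\rm v}$ and $y=m-m_r$. Since $2\dot e_{\rm v}=e_0(\omega-\omega_r)+e_{\rm v}\times(\omega+\omega_r)$, we have

$$\dot x=y+f_1,\qquad \dot y=\Delta+f_2, \tag{6}$$

where

$$f_1=(e_0-1)y+J\big(e_{\rm v}\times(\omega+\omega_r)\big),\qquad f_2=m\times J^{-1}m-m_r\times J^{-1}m_r .$$

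For $e_0\ge0$ we have $1-e_0\le|e_{\rm v}|$. Hence there is $K\ge1$, depending only on $J$ and $M$, such that

$$|f_1|\le K|x|,\qquad |f_2|\le K(|x|+|y|) \tag{7}$$

whenever $e_0\ge0$, $|m|\le2M$ and the reference is admissible. We enlarge $K$ so that it also bounds $\|J^{-1}\|$, $|\dot m_r|$ and $|\dot{\check e}|$ under these conditions.

The design uses the constants

$$\rho=\frac M2,\quad \gamma=\frac M{18},\quad \eta=\frac\gamma8,\quad \alpha=\frac{M\gamma^2}{24},\quad \delta=\frac\alpha{48},\quad \theta=\frac\delta2,\quad D=\frac{\theta^4}K. \tag{8}$$

They satisfy $\theta\le\eta/20$ and $D\le KD\le\gamma M$.

Fix an admissible reference and a time interval $I\subset[1,\infty)$ of length one. For a unit vector $d$, let $E_d$ be the set of $t\in I$ at which both of the following hold:

$$n_r(t)+\rho w\in b(t)U\quad\text{for all unit }w\text{ with }|w-d|\le\gamma, \tag{9}$$

$$d^{\rm T}m_r(t)\ge5\gamma|m_r(t)|. \tag{10}$$

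Condition (9) says that corrections near the direction $d$ are available. Condition (10) will protect the momentum limit.

**Lemma 1.** *(a) If $d$ is uniform on the unit sphere, then $|E_d|\ge\alpha$ with probability at least $\alpha$.*

*(b) If $T\in E_d$, $t\in[T-D,T]$ and*

$$0<|y|\le D,\qquad \big|\,y/|y|+d\,\big|\le\gamma, \tag{11}$$

*then $|m_r(t)+y|<M$.*

*Proof.* (a) Let $u=m_r/|m_r|$, or a fixed unit vector where $m_r=0$. Then $\frac{d}{dt}|m_r|=u^{\rm T}n_r$ almost everywhere; on $\{m_r=0\}$ both sides vanish almost everywhere. Put $z=\frac12\kappa bu-n_r$, so that $|z|\le\frac32b\le\frac32$. By (4),

$$\int_Iu^{\rm T}z\ge2M-M=M.$$

Therefore $S=\{t\in I:u^{\rm T}z\ge M/2\}$ has measure at least $M/3$.

Let $t\in S$, and let $d$ be within $\gamma$ of $z/|z|$. If a unit vector $w$ is within $\gamma$ of $d$, then

$$\big|n_r+|z|w\big|\le|n_r+z|+2\gamma|z|\le\tfrac12\kappa b+3\gamma b\le\kappa b.$$

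So $n_r+|z|w\in bU$. Since $n_r\in bU$ and $\rho\le|z|$, convexity gives (9). Also $u^{\rm T}d\ge M/3-\gamma=5\gamma$, which gives (10).

These vectors $d$ form a cap of probability $\gamma^2/4$. By Fubini's theorem, $\mathbb E|E_d|\ge M\gamma^2/12=2\alpha$. As $|E_d|\le1$, the claim follows.

(b) We have $|m_r(t)-m_r(T)|\le\gamma M$ and $|y|\le\gamma M$. If $|m_r(T)|\le M/2$, the triangle inequality suffices. Otherwise (10) and (11) give

$$m_r(t)^{\rm T}y/|y|\le-4\gamma|m_r(T)|+\gamma M\le-\gamma M.$$

Hence $|m_r(t)+y|^2\le M^2-2\gamma M|y|+|y|^2<M^2$. ∎

## IV. Attitude Control Design

**Theorem 1.** *There are a randomized causal controller and constants $\Lambda>0$ and $c\in(0,1)$, depending only on $J,U,M,\bar b,L,\mu$, with the following property. For every budget, every admissible reference and every initial state with $|m(0)|\le M$, the body's motion is admissible for every seed, and*

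$$\mathbb P(T_*>N\Lambda)\le(1-c)^N,\qquad N=1,2,\dots \tag{12}$$

*In particular, $T_*<\infty$ almost surely and $\mathbb ET_*\le\Lambda/c$.*

A constant budget gives tracking with zero margin in both torque and momentum. A stronger conclusion follows on taking $U$ to be the unit ball of a suitably scaled norm and $b=\|n_r\|$.

**Corollary.** *Let $\|\cdot\|$ be any norm on $\mathbb R^3$. Consider references with $|m_r|\le M$, $\|n_r\|\le\bar b$ and $\int_t^{t+L}\|n_r\|\ge\mu$ for all $t$. From every state with $|m(0)|\le M$, a randomized causal controller achieves (12), keeps $|m|\le M$, and satisfies*

$$\|n(t)\|\le\|n_r(t)\|\quad\text{for almost every }t.$$

For these references, any cost $\int\phi(\|n\|)$ with $\phi$ nondecreasing is at most that of pure feedforward, on every time interval.

The controller makes repeated trials. In each trial it moves the body to a random state. If that state is favorably placed relative to the reference, it attempts an exact approach. We describe the approach first.

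### A. Nominal Approach Parameterization

For $k\ge0$, define time scales, window lengths and waypoint distances by

$$D_k=\theta^kD,\qquad \sigma_k=\theta^7D_k,\qquad \xi_k=\tfrac12\rho\delta\,\theta^{10+3k}D^2.$$

Draw an arrival time $T$ uniformly from $I$. Given $T$, draw independent times

$$t_k\ \text{ uniform on }\ [T-D_k,\ T-2\theta D_k], \tag{13}$$

and define the windows $W_k=[t_k,t_k+\sigma_k]$. The gaps $h_k=t_{k+1}-t_k$ lie in $[\theta D_k,D_k]$, so the windows are disjoint and accumulate at $T$.

The nominal error passes through $x=\xi_kd$ at time $t_k$, and then moves along $-d$ at approximately the speed $v_k=\xi_k/h_k$. Set $v_{-1}=\theta^{-2}\xi_0/D$. For all $k\ge0$, $v_k$ lies between $\xi_k/D_k$ and $\theta^{-1}\xi_k/D_k$, while $v_{k-1}$ lies between $\theta^{-2}\xi_k/D_k$ and $\theta^{-3}\xi_k/D_k$. It follows that

$$\xi_k/D_k\le v_k\le\theta v_{k-1},\qquad v_{k-1}\sigma_k\le\theta^4\xi_k,\qquad 2v_{k-1}\le\rho\delta\sigma_k\le D. \tag{14}$$

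The speeds decrease, so every nominal correction points along $+d$ and one-sided authority is enough. However, that authority must be present in each of infinitely many windows chosen without knowledge of $E_d$. The next lemma, proved in the Appendix, shows that this happens with a probability independent of the fine structure of the set.

**Lemma 2.** *Let $0<\alpha\le1$, $\delta=\alpha/48$, $0<\theta\le\delta/2$ and $0<D\le1/2$. For every measurable $E\subset I$ with $|E|\ge\alpha$, the event*

$$T\in E\quad\text{and}\quad|E\cap W_k|\ge\delta\sigma_k\ \text{ for all }k\ge0 \tag{15}$$

*has probability at least $c_1=\frac\alpha2\exp(-16\delta^{-3}\theta^{-7})$.*

### B. Feedback along the Nominal Approach

At time $t_k$, compute the velocity that aims at the next waypoint, and the impulse needed to attain it:

$$y_k^*=\frac{\xi_{k+1}d-x(t_k)}{h_k},\qquad P_k=y_k^*-y(t_k).$$

The *approach law* applies $\Delta=\rho P_k/|P_k|$ at those instants of $W_k$ at which $n_r+\Delta\in bU$. It stops when the time so spent reaches $|P_k|/\rho$ or the window ends. At all other times, and if $P_k=0$, it applies $\Delta=0$.

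This law is causal and respects the torque limit. The body's state enters only at the times $t_k$, so the solution is defined successively on the intervals $[t_k,t_{k+1}]$. It is Lipschitz, and so extends to $T$.

Consider the conditions

$$|x(t_k)-\xi_kd|\le\eta\xi_k,\qquad |y(t_k)+v_{k-1}d|\le3\eta v_{k-1}. \tag{$H_k$}$$

**Lemma 3.** *Let (6) and (7) hold on $[t_0,T]$ under the approach law. Suppose that $(H_0)$ holds, and that (9) holds on a subset of each $W_k$ of measure at least $\delta\sigma_k$. Then $x(T)=y(T)=0$, and $y(t)$ satisfies (11) for $t_0\le t<T$.*

*Proof.* We will use the inequality $|a/|a|-d|\le2|a-d|$, valid for $a\ne0$ and unit $d$. Assume $(H_k)$. Then

$$|y_k^*+v_kd|\le(\eta+\theta^3)v_k\le2\eta v_k, \tag{16}$$

$$|P_k-v_{k-1}d|\le2v_k+3\eta v_{k-1}\le4\eta v_{k-1}.$$

Thus $P_k/|P_k|$ is within $8\eta=\gamma$ of $d$, and $|P_k|\le2v_{k-1}\le\rho\delta\sigma_k$. By hypothesis, the whole impulse is delivered within $W_k$.

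On $[t_k,t_{k+1}]$, define

$$\bar y(t)=y(t_k)+\int_{t_k}^t\Delta=(1-\lambda(t))\,y(t_k)+\lambda(t)\,y_k^*.$$

Here $0\le\lambda\le1$, and $\lambda=1$ after $W_k$. By (14), $\int|\bar y|\le2v_{k-1}\sigma_k+2v_kh_k\le3\xi_k$.

Let $X=\sup|x|$ and $Y=\int|y|$ over this interval. By (7), $|y-\bar y|\le K(X+Y)$. Since $Kh_k\le\theta^4$,

$$X\le2\xi_k+Y+\theta^4X,\qquad Y\le3\xi_k+\theta^4(X+Y).$$

Therefore $X+Y\le8\xi_k+3\theta^4(X+Y)$, which yields

$$X+Y\le9\xi_k,\qquad |y-\bar y|\le9K\xi_k\le9\theta^4v_k\le\eta v_k. \tag{17}$$

Together, (16) and (17) give the second inequality in $(H_{k+1})$. For the first,

$$\begin{aligned}|x(t_{k+1})-\xi_{k+1}d|&\le\int\big(|\bar y-y_k^*|+|y-\bar y|+|f_1|\big)\\&\le(2+9+9)\,\theta^4\xi_k=20\theta\,\xi_{k+1}\le\eta\xi_{k+1}.\end{aligned}$$

So $(H_k)$ holds for all $k$.

Finally, put $\bar v=(1-\lambda)v_{k-1}+\lambda v_k\ge v_k$. By $(H_k)$, (16) and (17), $|y+\bar vd|\le4\eta\bar v$ on $[t_k,t_{k+1}]$. With (14), this proves (11). On the same interval $|x|\le9\xi_k$ and $|y|\le2v_{k-1}$, and both bounds tend to zero. ∎

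### C. Control from General Initial States

To reach $(H_0)$ without predicting the reference, we spread the body's state over all admissible states. The following maneuver starts at a time $s$ and ignores the reference. The torque is zero unless specified. By (4), each torque phase ends within one time unit.

1. **Stop**, during $[s,s+1]$. Apply $n=-\kappa b\,m/|m|$ until $m=0$.
2. **Turn** about the principal axes $3,1,3$ in succession, allowing three time units for each. For a turn about the unit axis $a$, draw a fresh $\lambda$ uniformly from $(0,1)$. In the first unit, apply $n=\lambda\kappa b\,a$ until $\int\kappa b=M$. Coast during the second. In the third, apply $n=-\lambda\kappa b\,a$ until the body is at rest.
3. **Spin up**, during $[s+10,s+11]$. Draw $H$ uniformly from $\{0<|H|<M\}$. Apply $n=\kappa b\,R^{\rm T}H/|H|$ until $\int\kappa b=|H|$, and coast afterwards.

Let $\Pi$ be the product of the Haar probability on $SO(3)$ and the uniform probability on $\{|m|<M\}$.

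**Lemma 4.** *From any state with $|m(s)|\le M$, the maneuver is admissible. At every fixed time $t\ge s+11$, the law of $(R,m)$ is at least $\Pi/(8\pi)$.*

*Proof.* We always have $|n|\le\kappa b$. In step 1, $\frac d{dt}|m|=-\kappa b$ until the body stops. In step 2 the gyroscopic term vanishes, and $|m|\le\lambda M$.

Each turn is through an angle $\lambda\Theta$, where $\Theta$ does not depend on the random draws. The coasting unit and (4) give $\Theta\ge2\pi$. Modulo $2\pi$, the angle therefore has density at least $\lfloor\Theta/2\pi\rfloor/\Theta\ge1/(4\pi)$. The three angles are independent, and Haar measure has density at most $1/(8\pi^2)$ in Euler angles. So the law of $R(s+10)$ is at least $8\pi^2/(4\pi)^3=1/(8\pi)$ times Haar measure.

In step 3, the inertial momentum $\ell=Rm$ satisfies $\dot\ell=Rn$. It moves along the segment from $0$ to $H$, on a schedule independent of $R$. In particular $|m|<M$. Given $H$, the attitude obeys

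$$\dot R=R\,[(J^{-1}R^{\rm T}\ell(t))\times].$$

Computed in the left-invariant frame, the divergence of this vector field is $\operatorname{tr}(J^{-1}[m\times])$. This is zero because $J^{-1}$ is symmetric. The flow thus preserves Haar measure, and the law of $(R(t),H)$ is at least $\Pi/(8\pi)$. The map $(R,H)\mapsto(R,R^{\rm T}H)$ preserves $\Pi$. ∎

*Proof of Theorem 1.* Trials start at $s=0,13,26,\dots$ and use fresh random draws. In each trial, take $I=[s+12,s+13]$. Draw $d$ uniformly, and independently draw $T$ and the $t_k$ as in (13). Run the maneuver of Lemma 4 until time $t_0\ge s+11$. Choose the sign of $\check q$ so that $e_0(t_0)\ge0$, and continue as follows.

- If $(H_0)$ fails, abandon the trial. Otherwise run the approach law.
- If $|m|$ reaches $M$ before $T$, abandon the trial.
- If $x(T)=y(T)=0$, apply $n=n_r$ forever. Otherwise abandon the trial.

After abandoning a trial, apply zero torque until the next one. This keeps $|m|$ constant. The motion is therefore admissible for every seed. After a successful trial, the body and the reference coincide by uniqueness of solutions of (1).

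Condition on the history before a trial. By Lemmas 1(a) and 2, the event (15) holds for $E=E_d$ with probability at least $\alpha c_1$. Fix $d$, $T$ and $(t_k)$ in this event. They are independent of the draws in Lemma 4.

Condition $(H_0)$ confines $e_{\rm v}(t_0)$ to an ellipsoid of volume $\pi(\eta\xi_0)^3/(6\det J)$, on which $|e_{\rm v}|\le K\xi_0\le\theta^4$. In the coordinate $e_{\rm v}$, Haar measure has density $1/(\pi^2e_0)\ge\pi^{-2}$. The condition also confines $m(t_0)$ to a ball of radius $3\eta v_{-1}$. The corresponding values of $y$ satisfy (11), so this ball lies in $\{|m|<M\}$ by Lemma 1(b). By Lemma 4, $(H_0)$ has conditional probability at least

$$c_2=\frac1{8\pi}\cdot\frac{(\eta\xi_0)^3}{6\pi\det J}\cdot\Big(\frac{3\eta v_{-1}}M\Big)^3 .$$

Suppose that $(H_0)$ holds, and consider the approach law without the momentum test. On $[t_0,T]$ we have $|m|\le M+D\le2M$ and $e_0\ge\frac12-KD>0$, so (7) holds. Lemma 3 gives $x(T)=y(T)=0$ and (11). By Lemma 1(b), $|m|<M$ on $[t_0,T)$. The momentum test is therefore never triggered, and the trial succeeds.

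Each trial thus succeeds with conditional probability at least $c=\alpha c_1c_2$. This proves (12), with $\Lambda=13$ in the units of (4). ∎

### D. Other Fully Actuated Systems

Only Lemmas 1 and 4 use the structure of a rigid body. Consider a second-order system on a smooth manifold $Q$, such as a robot arm, given in local coordinates by

$$\ddot\chi=F(\chi,\dot\chi)+G(\chi)n,\qquad n\in U.$$

Here $F$ and $G$ are smooth, $G$ is invertible, and $U\subset\mathbb R^{\dim Q}$ is as in Section II. We impose no state constraint on the controlled system.

**Theorem 2.** *Let $\mathcal K\subset TQ$ be compact, with a compact neighborhood $\mathcal K'$. Suppose that, for some $L_0$, any state in $\mathcal K'$ can be steered to any other in any prescribed time in $[L_0,L_0+2]$, by a $U$-valued input depending measurably on these data. Then there is a randomized causal $U$-valued controller that satisfies a bound of the form (12), uniformly over initial states in $\mathcal K'$ and references that stay in $\mathcal K$ with measurable input $n_r\in U$.*

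*Proof.* Take $b\equiv1$, $\rho=\kappa/2$ and $\gamma=\kappa/6$, and define $E_d$ by (9) alone. In the proof of Lemma 1(a), use $u=-n_r/|n_r|$, or a fixed unit vector where $n_r=0$. Then $\rho\le|z|\le3/2$ at all times, and the same estimate gives (9) whenever $|d-u|\le\gamma$. So Lemma 1(a) holds with $\alpha$ equal to half the probability of this cap. Put $\eta=\gamma/8$, $\delta=\alpha/48$ and $\theta=\min(\delta/2,\eta/20)$.

Choose finitely many relatively compact charts so that every configuration in $\mathcal K$ lies a uniform distance inside one of them. In such a chart for $\chi_r(t_0)$, set

$$x=G(\chi_r)^{-1}(\chi-\chi_r),\qquad y=G(\chi_r)^{-1}(\dot\chi-\dot\chi_r).$$

These variables satisfy (6) and (7), with a uniform $K$, while both motions stay in the chart and in $\mathcal K'$. Increasing $K$ makes $D=\theta^4/K$ so small that this is the case throughout $[t_0,T]$ whenever $(H_0)$ holds. Lemmas 2 and 3 then apply unchanged.

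In a trial starting at $s$, take $I=[s+L_0+1,s+L_0+2]$. Steer so as to arrive at time $t_0$ at a state drawn uniformly from $\mathcal K'$, with respect to a fixed smooth volume. The set defined by $(H_0)$ lies in $\mathcal K'$ and has volume bounded below. Hence the success probability is bounded below. Start a new trial at $t_0$ if $(H_0)$ fails, or at $T$ if the approach fails. In both cases the state is in $\mathcal K'$, and each trial lasts at most $L_0+2$. ∎

## V. Comparison with Deterministic Control

We return to the rigid body, with the constant budget $b\equiv\bar b$. For $0\le\varepsilon<1$, a reference has *margin* $\varepsilon$ if $n_r\in(1-\varepsilon)\bar bU$ and $|m_r|\le(1-\varepsilon)M$. Let $\bar\omega=M\|J^{-1}\|$, which bounds the angular speed of every admissible motion.

**Theorem 3.** *(a) Suppose that a deterministic causal controller keeps the body admissible for every reference with margin $\varepsilon$, and let the body start at rest. For every $\beta>0$, there is a reference with margin $\varepsilon$ for which the error angle is at least*

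$$\pi-\beta-\varepsilon\bar\omega t\qquad\text{for all }t\ge0.$$

*(b) There is a constant $C$, depending only on $J,U,M,\bar b$, with the following property. For each $\varepsilon\in(0,1)$, some deterministic causal controller keeps the body admissible and achieves $T_*\le C/\varepsilon$, for all references with margin $\varepsilon$ and all initial states with $|m(0)|\le M$.*

Both parts use the time scaling of mechanical motions [10]. Part (b) also uses the classical pursuit idea of following the evader's trail [11].

*Proof.* (a) Regard the body as resting for $t<0$. Let $\check g$ be a half turn, and define

$$\check p(t)=\check g\otimes\check q(t'),\qquad t'=(1-\varepsilon)t-\beta/\bar\omega.$$

This is a slowed and delayed version of (5). It solves (1) with $m_r(t)=(1-\varepsilon)m(t')$ and $n_r(t)=(1-\varepsilon)^2n(t')$, so it has margin $\varepsilon$.

The definition is not circular. The body's motion up to time $t$ determines the reference up to time $t+\beta/\bar\omega$. That reference segment extends with margin $\varepsilon$ by coasting, so by causality it determines an admissible body motion up to the same time. Induction constructs both motions for all time.

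The rotation angle between attitudes is a metric. The angle between $\check p(t)$ and $\check q(t')$ is $\pi$. The angle between $\check q(t')$ and $\check q(t)$ is at most $\bar\omega(t-t')=\beta+\varepsilon\bar\omega t$. The triangle inequality gives the claim.

(b) Use the units of (4). Any admissible state can be steered to any other in exactly 11 time units. To do so, stop, make the three turns with suitably chosen $\lambda$, and finish with the time reversal of a stop. Reversal is legitimate because $(\check q(-t),-m(-t),n(-t))$ also solves (1).

Steer in this way to attitude $\check p(0)$ and momentum $(1+\varepsilon/4)m_r(0)$. For $t\ge11$, replay the recorded reference as $\check q(t)=\pm\check p(\varphi(t))$, where

$$\varphi(t)=t-11\,\max\Big\{0,\ 1-\frac{\varepsilon(t-11)}{88}\Big\}^2 .$$

Then $\varphi(11)=0$, $\dot\varphi(11)=1+\varepsilon/4$ and $\varphi(t)\le t$. Also $1\le\dot\varphi\le1+\varepsilon/4$ and $|\ddot\varphi|\le\varepsilon^2/352$. The replay has

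$$m=\dot\varphi\,m_r(\varphi),\qquad n=\dot\varphi^2n_r(\varphi)+\ddot\varphi\,m_r(\varphi).$$

We have $(1+\varepsilon/4)^2(1-\varepsilon)\le1-\varepsilon/2$ and $|\ddot\varphi\,m_r|\le\kappa\varepsilon/2$. Hence $|m|\le M$ and $n\in(1-\varepsilon/2)U+(\varepsilon/2)U=U$. Finally, $\varphi(t)=t$ once $t\ge11+88/\varepsilon$, so $T_*\le99/\varepsilon$. ∎

The best deterministic worst-case merging time thus lies between $\pi/(\bar\omega\varepsilon)$ and $C/\varepsilon$. In contrast, Theorem 1 bounds the worst-case expected time independently of $\varepsilon$.

At $\varepsilon=0$, no deterministic causal controller obeying (3) achieves even asymptotic tracking of all admissible references. Unlike the topological obstruction to continuous feedback [12], this obstruction also applies to discontinuous and hybrid controllers. Applied to each seed separately, part (a) shows that Theorem 1 would fail for references allowed to observe the body.

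## VI. Conclusion

A known, disturbance-free, fully actuated rigid body can merge in finite expected time with any independently specified motion that obeys its own torque and momentum limits. If the reference torque is bounded and persistently nonzero, the body never needs more torque than the reference uses at the same instant. Under fixed common limits, deterministic controllers need a margin, and their worst-case merging time is inversely proportional to it.

These results establish what is possible, and the controller is not a practical design. The constant $c$ is extremely small, the pulses accumulate in finite time, and a small initial error may lead to a large excursion. Two questions remain open: the best dependence of the expected merging time on the physical parameters, and how much of the result survives measurement noise and disturbances.

## Appendix

### A. Window Probability Derivation

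We prove Lemma 2. The underlying fact is that, near most points, a set can be markedly nonuniform on only a bounded number of scales. This use of orthogonality between scales is standard in harmonic analysis; see, for example, [13]. Translate time so that $I=[0,1]$.

*Step 1: arrival times with density at every scale.* Let $O$ be the union of all open intervals $A\subset(-1,2)$ with $|E\cap A|<4\delta|A|$. A compact subset of $O$ is covered by finitely many such intervals, and a minimal subcover covers no point more than twice. Hence

$$|E\cap O|\le4\delta\cdot2\cdot3=\alpha/2.$$

So $E'=E\setminus O$ has measure at least $|E|/2$. For $T\in E'$, consider the intervals $(T-D_k,T+\tau)$ and let $\tau\downarrow0$. This gives

$$|E\cap[T-D_k,T]|\ge4\delta D_k\qquad\text{for all }k. \tag{18}$$

*Step 2: one window.* Let $a_k(t)=|E\cap[t,t+\sigma_k]|/\sigma_k$. Given $T$, let $V_k(T)$ be the variance of $a_k(t_k)$, and let $\pi_k(T)$ be the probability that $a_k(t_k)\ge\delta$. For $T\in E'$, (18) yields

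$$\mathbb E[a_k(t_k)\mid T]\ge\frac{|E\cap[T-D_k+\sigma_k,\ T-2\theta D_k]|}{D_k}\ge4\delta-3\theta\ge2\delta.$$

Since $a_k\le1$, it follows that $\pi_k\ge\delta$. Chebyshev's inequality gives $1-\pi_k\le V_k/\delta^2$. Therefore

$$-\log\pi_k\le\frac{1-\pi_k}{\pi_k}\le\delta^{-3}V_k\qquad\text{on }E'. \tag{19}$$

*Step 3: summing over scales.* For $s,s'$ independent and uniform on $[2\theta D_k,D_k]$,

$$V_k(T)=\tfrac12\,\mathbb E\,|a_k(T-s)-a_k(T-s')|^2.$$

This formula defines $V_k$ on all of $\mathbb R$. Let $\psi$ be the unitary Fourier transform of the indicator of $E$. At frequency $\zeta$, the window average multiplies $\psi$ by a factor of modulus at most $\min\{1,2/(\sigma_k|\zeta|)\}$. The difference of translates contributes a factor of modulus at most $\min\{D_k|\zeta|,2\}$. By Plancherel's theorem,

$$\int_{\mathbb R}V_k\,dT\le\frac12\int_{\mathbb R}|\psi(\zeta)|^2\min\Big\{D_k^2\zeta^2,\ \frac{16}{\theta^{14}D_k^2\zeta^2}\Big\}\,d\zeta .$$

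For fixed $\zeta\ne0$, the minimum is at most $4\theta^{-7}$. As $k$ moves away from the crossover in either direction, it decreases geometrically with ratio $\theta^2\le1/2$. Its sum over $k$ is thus at most $16\theta^{-7}$, and

$$\int_{\mathbb R}\sum_kV_k\,dT\le8\theta^{-7}|E|\le16\theta^{-7}|E'|. \tag{20}$$

*Step 4: all windows.* The $t_k$ are independent given $T$. By (19), Jensen's inequality and (20), the probability of (15) is at least

$$\int_{E'}\prod_k\pi_k\,dT\ge\int_{E'}\exp\Big(-\delta^{-3}\sum_kV_k\Big)dT\ge|E'|\exp\big(-16\delta^{-3}\theta^{-7}\big).$$

Since $|E'|\ge\alpha/2$, this proves the lemma. ∎
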